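# On the best constant in the modularity bound for random graphs with limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity measures how well a graph splits into communities. Rybarczyk and Sulkowska proved that with high probability the modularity of $G(n,p)$ is at most $2.92/\sqrt d$, where $16.17\le d=np\ll n$. We determine how far this constant can be lowered when only $k$-wise independence of the edges is used. If $1\ll d\ll n$ and $\ln n\ll k\le \exp(o(\sqrt{\ln n}))$, the best constant is exactly $2$. The main contribution is the construction of random graphs in which every $k$ edges have exactly the same joint law as in $G(n,p)$, but whose modularity is at least $(2-\varepsilon)/\sqrt d$. When $d$ is a large constant or a power of $n$, these examples allow $k$ to be a small power of $n$. For $G(n,p)$ itself, with $d\to\infty$, the constant is strictly smaller than $2$.

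## 1. Introduction

Popular clustering algorithms search for a partition of a network with a high *modularity* score, a quantity introduced by Newman and Girvan [11]. To judge whether the score they find is meaningful, one needs to know how much modularity arises by chance.

McDiarmid and Skerman [9] showed that the modularity of $G(n,p)$ has order $1/\sqrt d$ when $d=np\ge1$ and $p$ is bounded away from $1$. Their upper bound is spectral and has a very large constant. Rybarczyk and Sulkowska [13] brought the constant below $3$ for $16.17\le d\ll n$, using Chernoff's inequality and a union bound over all vertex sets. Other models are surveyed in [10].

Such a union bound uses the joint law of very many edges. Trace methods and subgraph counts use only a few edges at a time, so they apply to the $k$-wise independent graphs of Alon and Nussboim [2]. We ask for the best constant in this setting, and show that for large $d$ and a wide range of $k\gg\ln n$ it equals $2$. The upper bound follows from known tools. Most of the paper is spent on examples showing that it cannot be improved.

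Section 2 contains the definitions, earlier work and our results. The upper bound is proved in Section 3. Sections 4 and 5 give the examples for sparse and dense graphs, and Section 6 proves an estimate needed in the dense case.

## 2. Notation and statement of results

Let $[n]=\{1,\dots,n\}$. We write $f\ll g$ for $f=o(g)$, and *whp* for "with probability tending to $1$ as $n\to\infty$". The symbol $o_d(1)$ refers to $d\to\infty$. Inequalities are claimed for large $n$. Throughout, $p=p(n)\le1/2$, $d=np$ and $k=k(n)$.

A graph $G$ has $v(G)$ vertices and $e(G)$ edges. For a vertex set $S$, let $e(S)$ be the number of edges inside $S$, and $\operatorname{vol}(S)$ the sum of the degrees in $S$.

**Definition** (Modularity, [11]). For a partition $\mathcal A$ of the vertices of $G$ let
$$\operatorname{mod}_{\mathcal A}(G)=\sum_{S\in\mathcal A}\left(\frac{e(S)}{e(G)}-\frac{\operatorname{vol}(S)^2}{4e(G)^2}\right),\qquad \operatorname{mod}(G)=\max_{\mathcal A}\operatorname{mod}_{\mathcal A}(G).$$
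A graph without edges has modularity $0$.

**Definition** ([2]). A *$k$-wise independent $(n,p)$-graph* is a random graph on $[n]$ in which any $k$ edge indicators are independent, each with mean $p$.

Equivalently, every polynomial of degree at most $k$ in the edge indicators has the same expectation as in $G(n,p)$. Our starting point is the following bound.

**Theorem 1** (Rybarczyk and Sulkowska [13]). *If $16.17\le d\ll n$, then whp*
$$\operatorname{mod}(G(n,p))\le \frac{3+2\sqrt2}{2}\cdot\frac1{\sqrt d}.$$

For $d\to\infty$ the constant is lowered in [13] to about $2.43$. Under limited independence, the jumbledness theorem of [2] gives the order $1/\sqrt d$, with an unspecified constant, when $k$ and $d$ are at least suitable multiples of $\ln n$. We first make this explicit and extend it to small $d$.

**Theorem 2.** *There is an absolute constant $C$ such that, for $k\ge4$ and $1\le d\le n/2$, every $k$-wise independent $(n,p)$-graph $G$ satisfies whp*
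$$\operatorname{mod}(G)\le \left(n^{3/k}+n^{-3/k}\right)\left(1+\frac C{\sqrt d}+o(1)\right)\sqrt{\frac{1-p}{d}}.$$

The first factor tends to $2$ once $k\gg\ln n$. Our two main theorems show that much more independence brings no further gain.

**Theorem 3.** *For every $\varepsilon>0$ there are $d_0,c>0$ such that the following holds. If $d_0\le d\le\exp(c\sqrt{\ln n})$ and $k\le n^{c/\ln d}$, then some $k$-wise independent $(n,p)$-graph $G$ satisfies whp*
$$\operatorname{mod}(G)\ge\frac{2-\varepsilon}{\sqrt d}.$$

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. If $k\ge\ln n$ and $k^C\le d\le n/2$, then some $k$-wise independent $(n,p)$-graph $G$ satisfies whp*
$$\operatorname{mod}(G)\ge(2-o(1))\sqrt{\frac{1-p}{d}}.$$

Suppose that $\ln n\le k\le\exp(o(\sqrt{\ln n}))$. Then, for each $\varepsilon$, every $d\in[d_0,n/2]$ is covered by one of these two theorems. Letting $\varepsilon\to0$ slowly gives the best constant.

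**Corollary 5.** *Let $d\to\infty$, $p\le1/2$ and $\ln n\ll k\le\exp(o(\sqrt{\ln n}))$. Every $k$-wise independent $(n,p)$-graph whp has modularity at most $(2+o(1))\sqrt{(1-p)/d}$, and some such graph whp attains this value.*

The examples also limit what can be proved about $G(n,p)$ by applying Markov's inequality to a polynomial. The next statement follows by evaluating the expectation on our graph instead of on $G(n,p)$.

**Corollary 6.** *Assume the hypotheses of Theorem 3 or Theorem 4. Let $f$ be a polynomial of degree at most $k$ in the edge indicators. Suppose that $f\ge0$ on all graphs, and $f\ge1$ on all graphs whose modularity reaches the bound in that theorem. Then $\mathbb E f(G(n,p))\ge1-o(1)$.*

The closest earlier work is on *quiet planting*. Bandeira, Kunisky and Wein [4] hide a solution in a Gaussian matrix by making it nearly an eigenvector. Bandeira, Banks, Kunisky, Moore and Wein [3] use equitable partitions to hide cuts of the spectral value in random regular graphs, and Kunisky and Yu [8] use graph lifts. We borrow the idea of an equitable planted partition, and the reason why it reaches the constant $2$, from [3]. For these graph models indistinguishability is conjectured, and proved for particular families of tests. Here all statistics of degree at most $k$ have exactly the right expectation. Corollary 6 is therefore unconditional, though it makes no claim about general algorithms.

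Some upper restriction on $k$ is necessary, as a union bound shows.

**Proposition 7.** *If $d\to\infty$ and $p\le 1/2$, then every $2n$-wise independent $(n,p)$-graph, including $G(n,p)$, whp has modularity at most $1.72\sqrt{(1-p)/d}$.*

We do not locate the value of $k$ at which the constant first drops below $2$, and we do not determine the constant for $G(n,p)$ itself.

## 3. Upper bounds on the modularity – proofs of Theorem 2 and Proposition 7

Let $A$ be the adjacency matrix of $G$. Put $\bar A_{ij}=A_{ij}-p$ for $i\ne j$ and $\bar A_{ii}=0$. For $S\subseteq[n]$ let $f_S=\mathbf 1_S-\frac{|S|}n\mathbf 1$.

**Fact 8.** *For every partition $\mathcal A$ of a graph with at least one edge,*
$$2e(G)\operatorname{mod}_{\mathcal A}(G)=\sum_{S\in\mathcal A}\left(f_S^TAf_S-\frac{(f_S^TA\mathbf 1)^2}{2e(G)}\right)\le\sum_{S\in\mathcal A}f_S^T\bar Af_S .$$

*Proof.* With $\mathbf 1_S$ in place of $f_S$, the equality is the definition. The replacement is allowed because $A-A\mathbf 1\mathbf 1^TA/(2e(G))$ annihilates $\mathbf 1$. Finally, $f_S\perp\mathbf 1$ gives $f_S^TAf_S=f_S^T\bar Af_S-p\|f_S\|^2$. ∎

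Pairwise independence already gives $2e(G)=(1+o(1))nd$ whp.

Let $H=\bar A/\sqrt{d(1-p)}$, so that $|H_{ij}|\le d^{-1/2}$. Its nonbacktracking matrix is $B_{(i,j),(i',j')}=H_{i'j'}\mathbf 1_{j=i'}\mathbf 1_{i\ne j'}$. We use two results of Benaych-Georges, Bordenave and Knowles, specialised to this $H$.

**Lemma 9** (Lemma 4.1 and Proposition 5.1 of [5]). *Let $d\ge4$ and $b=\min(\sqrt d,\ln n)$.*

1. *A number $u>1$ is an eigenvalue of $B$ if and only if the following matrix is singular:*
$$M(u)_{ij}=\mathbf 1_{i=j}\Big(1+\sum_l\frac{H_{il}^2}{u^2-H_{il}^2}\Big)-\frac{uH_{ij}}{u^2-H_{ij}^2}.$$
2. *There are absolute constants $c_0,C_0>0$ such that in $G(n,p)$ we have $\mathbb E\operatorname{tr}B^\ell B^{*\ell}\le C_0n^2\ell^8b^2$ for $1\le\ell\le c_0b\ln n$.*

The way we use $M(u)$ to deal with high degrees goes back to Fan and Montanari [7].

*Proof of Theorem 2.* For $d<4$ the claim is trivial if $C$ is large. Otherwise take $\ell=\min(\lfloor k/2\rfloor,\lfloor c_0b\ln n\rfloor)$. The trace in Lemma 9 is a polynomial of degree at most $k$, so its expectation is the same for $G$. By Markov's inequality, whp the spectral radius of $B$ is smaller than
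$$u=\max(n^{3/k},e^{C_1/b}),$$
where $C_1$ is an absolute constant. The matrix $M(u')$ is nonsingular for $u'\ge u$ and tends to $I$ as $u'\to\infty$. Hence $M(u)$ is positive definite.

For a partition $\mathcal A$ let $X=\sum_Sf_Sf_S^T$. This matrix is positive semidefinite, with $\operatorname{tr}X\le n$ and $|X_{ij}|\le2$. Put $R_i=\sum_jH_{ij}^2$. The inequality $\langle uM(u),X\rangle\ge0$ yields
$$\langle H,X\rangle\le un+\frac{u\sum_iX_{ii}R_i+2d^{-1/2}\sum_iR_i}{u^2-1/d}.$$
We have $R_i\le1+|D_i|/d$, where $D_i=\sum_j\bar A_{ij}$. By $4$-wise independence, $\sum_iD_i^2$ has mean at most $nd$ and variance $O(nd^2)$. Thus whp $\sum_i|D_i|\le n\sqrt{2d}$, and for all $\mathcal A$
$$\langle H,X\rangle\le n(u+u^{-1})(1+O(d^{-1/2})).$$
If $u=e^{C_1/b}$, then $u+u^{-1}=2+O(1/d)+o(1)$. Fact 8 completes the proof. ∎

*Proof of Proposition 7.* Dinh and Thai showed that some partition into at most two parts scores at least $\operatorname{mod}(G)/2$ ([6], see [10, Theorem 2.2]). By Fact 8, the score of $\{S,[n]\setminus S\}$ is at most $Z/(2e(G))$, where $Z=2f_S^T\bar Af_S$.

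In $G(n,p)$ the variable $Z$ is a sum of bounded independent centred terms, with variance at most $V=p(1-p)n^2/2$. For $s=\sqrt{2n/V}=o(1)$ this gives $\mathbb Ee^{\pm sZ}\le e^{(1+o(1))n}$. Since $x^{2n}\le(2n/(es))^{2n}(e^{sx}+e^{-sx})$, we obtain
$$(\mathbb EZ^{2n})^{1/(2n)}\le(1+o(1))\,n\sqrt{d(1-p)/e}.$$
This moment is the same for $G$. Markov's inequality and a union bound over the $2^n$ sets cost a factor $\sqrt2+o(1)$. The resulting constant is $2\sqrt{2/e}<1.72$. ∎

## 4. Lower bound for sparse graphs – proof of Theorem 3

Both constructions first produce an almost $k$-wise independent distribution and then correct it.

Every function $h$ on a finite product probability space has a unique decomposition $h=\sum_Wh_W$, where $h_W$ depends only on the coordinates in $W$ and has mean zero in each of them. Put $h^{\le k}=\sum_{|W|\le k}h_W$. The next lemma is a variant of the correction arguments in [1, 12]. It is proved in the Appendix.

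**Lemma 10.** *Let $\nu$ be a product of $m$ probability measures on finite sets, each with all atoms at least $\gamma$. Let $\phi$ be a probability density with respect to $\nu$, let $F=\phi^{\le k}-1$, and let $J\ge k\ln(4m/\gamma)$. Then some distribution with the same $k$-coordinate marginals as $\nu$ lies within total variation distance $6\|F\|_{L^J(\nu)}$ of $\phi\nu$.*

In both constructions we assume that $n$ is divisible by a certain integer, which is at most $n^{1/4}$. In general, the edges at the leftover vertices are sampled independently. Whp they form a fraction $o(d^{-1/2})$ of all edges, and they change the modularity by at most twice that fraction [10, Theorem 2.1].

Fix an integer $q\ge2$ such that $\beta=1-1/q$ satisfies $2\beta^4>2-\varepsilon$. In this section implicit constants may depend on $q$. Set
$$t=q^2,\qquad s=\lfloor(d-d^{2/3})/q\rfloor,\qquad r=\lfloor2\beta\sqrt d\rfloor,\qquad\Delta=qs+r,\qquad\lambda=r/\Delta .$$

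### 4.1. Exposing most of the graph

Split $[n]$ into $N=n/t$ *cells* of size $t$ and sample $G(n,p)$. Let $\mathcal H$ be the graph on the cells in which two cells are adjacent if exactly one edge joins them. We identify the edge of $\mathcal H$ with that edge. The edges of $\mathcal H$ appear independently, with probability at most $td/N$. Put
$$g=\frac{\ln N}{4\ln(4td)},$$
and obtain $\mathcal H_0$ from $\mathcal H$ by deleting all edges that lie on cycles shorter than $g$.

Call a cell *active* if each of its vertices meets at least $\Delta$ edges of $\mathcal H_0$. At each vertex of an active cell choose $\Delta$ of these half-edges uniformly at random, and call them *active*. Let $\mathcal H_1$ consist of the edges with both halves active.

For an active cell $i$, let $\alpha_i$ be the assignment of its $t\Delta$ active half-edges to its $t$ vertices. Condition on everything except the $\alpha_i$. Any reassignment with $\Delta$ half-edges per vertex gives a simple graph with the same degrees, the same $\mathcal H$ and the same probability. Hence the $\alpha_i$ are independent and uniform.

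Each edge indicator depends on at most two of the $\alpha_i$. **Replacing the $\alpha_i$ by any $2k$-wise independent uniform family therefore gives a $k$-wise independent $(n,p)$-graph.**

Whp the exposed data have the following properties.

- **(a)** The maximum degree is $n^{o(1)}$, and there are $(1+o(1))nd/2$ edges. At most $\sqrt n$ of them lie outside $\mathcal H_0$, and a fraction $1-o_d(1)$ lie in $\mathcal H_1$.
- **(b)** Every $v\le N^{1/4}$ cells span at most $v+v/g$ edges of $\mathcal H$.

For (a), the expected number of edges outside $\mathcal H_0$ is $O((td)^2+(td)^g)=O(N^{1/4})$. Whp only $o_d(1)n$ vertices have degree below $\Delta$, so there are $(1-o_d(1))nd$ active half-edges.

For (b), the probability that some $v$ cells span at least $v+j$ edges is at most
$$(eN/v)^v\big(evtd/(2N)\big)^{v+j}\le(4td)^vN^{-j/2}.$$
For $j=\lceil v/g\rceil$ this is at most $N^{-j/4}$, and the sum over $v$ tends to $0$.

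### 4.2. The planted assignment

Independently for each edge of $\mathcal H_0$, colour its two halves by a pair $(a,b)\in[q]^2$ with law
$$\mu(a,b)=\frac{s+r\mathbf 1_{a=b}}{q\Delta}.$$
The *type* of a half-edge is the pair (its own colour, the colour of the other half). A *bundle of colour $a$* is a set of $\Delta$ half-edges containing exactly $s+r\mathbf 1_{a=b}$ of type $(a,b)$ for each $b$.

Given the types, each active cell independently regroups its active half-edges as follows.

1. If possible, select $q-1$ bundles of each colour, all disjoint, uniformly among all ways of doing so. Otherwise select none.
2. Split the remaining half-edges uniformly into groups of size $\Delta$.
3. Assign the resulting $t$ groups to the $t$ vertices by a uniform bijection.

Each type is expected to occur $q/(q-1)$ times as often as step 1 requires. By Chernoff's inequality, step 1 succeeds with probability $1-e^{-\Omega(\Delta)}$.

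Let $L_i$ be the density of the resulting $\alpha_i$ given the types, with respect to the uniform law. Let $\Sigma$ be the operator on $L^2(\mu)$ that swaps the two colours of a type.

**Lemma 11.** *Let $d$ be large.*

1. *Averaging $L_i$ over all types except at most one gives $1$.*
2. *Averaging $L_i$ over all types except the types $x,y$ of two given half-edges gives $1+\chi(\alpha_i)R(x,y)$. Here $\chi$ depends on the two half-edges, $|\chi|\le1$, and $\mathbb E\chi^2\le1/(t-1)$ under the uniform law.*
3. *The operator on $L^2(\mu)$ with kernel $R$ satisfies $\|(R\Sigma)^\ell\|\le\Delta\,(\beta/\sqrt\Delta)^\ell$ for all $\ell\ge1$.*

*Proof.* The joint law of the types and $\alpha_i$ is invariant under permutations of the half-edges and of the vertices. The symmetries fixing one half-edge act transitively on assignments. So $\alpha_i$ is uniform and independent of any single type, which is part 1.

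The symmetries fixing two half-edges have two orbits, according to whether these half-edges share a vertex. They do so with probability $\rho=(\Delta-1)/(t\Delta-1)$. Let $1+R$ be the density of their types on this event, with respect to $\mu\otimes\mu$. Unconditionally the two types are independent, so on the complementary event the density is $1-\rho R/(1-\rho)$. Bayes' formula gives part 2, with $\chi\in\{1,-\rho/(1-\rho)\}$ and $\mathbb E\chi^2=\rho/(1-\rho)\le1/(t-1)$.

By part 1, $R$ annihilates constants. For $f,h$ of mean zero, $\langle f,Rh\rangle$ is the mean of $f(x)h(y)$ over two distinct half-edges in a random group. Let $\Pi$ denote conditional expectation given the own colour.

In a bundle of uniform colour this mean is $\langle f,(\Delta\Pi-I)h\rangle/(\Delta-1)$. The sums of $f$ and of $h$ over all selected bundles vanish. Their sums over the other $q\Delta$ half-edges therefore equal their sums over all $t\Delta$ independent types. Up to an error $e^{-\Omega(\Delta)}$, the mean in the other groups is thus $\frac{t\Delta-q\Delta}{q\Delta(q\Delta-1)}\langle f,h\rangle$. A fraction $\beta$ of the groups are selected bundles, so on functions of mean zero
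$$R=\beta\,\frac{\Delta\Pi-I}{\Delta-1}+\frac{\beta}{q\Delta-1}\,I+O(e^{-\Omega(\Delta)}).$$

Let $\psi$ run through an orthonormal basis of the mean-zero functions on $[q]$. The operator $\Pi$ fixes $\psi(a)$ and maps $\psi(b)$ to $\lambda\psi(a)$. Take as a basis the pairs $\psi(a),\ \psi(b)/\sqrt\Delta$, together with an orthonormal basis of their orthogonal complement. This basis has condition number $O(\sqrt\Delta)$.

As $d\to\infty$, the matrix of $\sqrt\Delta R\Sigma$ in this basis converges. The limit is zero on the complement, and on each pair it is
$$\begin{pmatrix}2\beta^2&\beta\\-\beta^2&0\end{pmatrix}.$$
This block has nonreal eigenvalues of modulus $\beta^{3/2}<\beta$. Hence there is a fixed operator norm in which the matrix has norm at most $\beta$ for all large $d$. Part 3 follows. ∎

### 4.3. The planted graph has high modularity

Give each vertex that receives a selected bundle the colour of that bundle. Colour all other vertices independently and uniformly. Let $\mathcal A$ be the partition by colour.

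An active half-edge lies in a selected bundle with probability $\beta-o_d(1)$. Given this event its type still has law $\mu$, so the event is independent of the type. Two adjacent cells act independently given the colours on their common edge. Therefore the ends of an edge of $\mathcal H_1$ have equal colours with probability
$$\frac1q+(\beta-o_d(1))^2\beta\lambda .$$
For any other edge between distinct cells, the two colours are independent and uniform.

Every vertex has a uniform colour, and its degree is fixed by the exposed data. So each part has expected volume $2e(G)/q$. By (a), each of the indicators involved is independent of all but $n^{o(1)}$ others. The volumes and the number of edges inside parts thus have variance at most $n^{1+o(1)}$. Since $\lambda\sqrt d\to2\beta$, whp
$$\operatorname{mod}_{\mathcal A}(G)\ge\frac{2\beta^4-o_d(1)}{\sqrt d}\ge\frac{2-\varepsilon}{\sqrt d}.\tag{1}$$

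### 4.4. The planted assignment is almost $2k$-wise independent

The density of $(\alpha_i)$ is $\phi=\mathbb E\prod_iL_i$, with the expectation taken over the colours of the half-edges. Its components are
$$\phi_W=\mathbb E\prod_{i\in W}(L_i-1).$$
By Lemma 11(1), for nonempty $W$ we have $\phi_W=0$ unless $\mathcal H_1[W]$ has minimum degree at least $2$.

Put $F=\phi^{\le2k}-1$, $J=2\lceil kd\ln n\rceil$ and $K=2kJ$. For large $d_0$ we have $g\ge\ln n/(5\ln d)$. The hypotheses of the theorem then give $g\to\infty$ and $\ln(dK)=O(cg)$. They also give $K\le N^{1/4}$ if $c$ is small.

Call a graph a *core* if it has $v\le K$ vertices, minimum degree at least $2$, girth at least $g$, and at most $v+v/g$ edges. A core has at most $v/g$ components, and at most $6v/g$ half-edges at vertices of degree above $2$. It can therefore be cut into $O(v/g)$ paths shorter than $g/2$ whose interior vertices have degree $2$. This has two consequences.

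- There are $K^{O(v/g)}$ cores on $v$ vertices, up to isomorphism.
- Any $K$ cells contain at most $K^{O(v/g)}$ cores of $\mathcal H_0$ on $v$ vertices, because a path of $\mathcal H_0$ shorter than $g/2$ is determined by its ends.

By (b), every nonzero term $\phi_W$ of $F$ comes from a core $\mathcal H_1[W]$. After averaging over the edges outside this core, a cell of degree $j\ge3$ contributes a factor of absolute value at most $(\min\mu)^{-j}$. Along each maximal path or cycle of cells of degree $2$, apply Lemma 11(2) and (3). We obtain
$$|\phi_W|\le d^{O(|W|/g)}\Big(\frac\beta{\sqrt\Delta}\Big)^{|W|}\prod_{i\text{ of degree }2}|\chi(\alpha_i)|.\tag{2}$$

Expand $\mathbb EF^J$, under the uniform law, as a sum over $(W_1,\dots,W_J)$. Let $L=\sum_j|W_j|$, and let the core $U=\mathcal H_1[\bigcup_jW_j]$ have $v$ vertices. A term vanishes unless every cell of $U$ lies in at least two of the $W_j$, so we may assume $L\ge2v$.

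At a cell of degree $2$ in $U$, all the $W_j$ containing it use the same function $\chi$. By (2), the term has absolute value at most
$$d^{O(L/g)}\beta^L\big(\Delta(t-1)\big)^{-v}\le\Big(\frac{\beta^{1/4}}{td}\Big)^{v}\prod_{j=1}^J\beta^{|W_j|/4}d^{O(|W_j|/g)}.$$
Here we used that $\Delta(t-1)\ge\beta td$ for large $d$. Summing first over the $W_j$ inside $U$ gives $\mathbb EF^J\le Z\eta^J$, where
$$Z=\sum_{\text{cores }U\subseteq\mathcal H}\Big(\frac{\beta^{1/4}}{td}\Big)^{v(U)},\qquad\eta=\sum_{w\ge g}\beta^{w/4}(dK)^{C_1w/g},$$
and $C_1=C_1(q)$ is large. If $c$ is small enough, then $\eta=o(1)$.

A core on $v$ vertices has in expectation at most $(td)^{v+v/g}$ copies in $\mathcal H$. Hence $\mathbb EZ\le\eta$. So whp the exposed data satisfy $Z\le1$, and then $\|F\|_J\le\eta$.

*Proof of Theorem 3.* If (a), (b) or $Z\le1$ fails, keep the original $\alpha_i$. Otherwise apply Lemma 10 with $2k$ in place of $k$, with $m\le N$ and $\gamma=t^{-t\Delta}$. Our $J$ is large enough for this. The lemma gives a $2k$-wise independent uniform family within total variation distance $o(1)$ of the planted one. The resulting graph is exactly $k$-wise independent, and by (1) whp it has modularity at least $(2-\varepsilon)/\sqrt d$. ∎

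## 5. Lower bound for dense graphs – proof of Theorem 4

In a dense graph short cycles cannot be set aside. Instead we plant many eigenvectors at once, with eigenvalues chosen so that their leading contributions to every short cycle cancel. In Sections 5 and 6 implicit constants are absolute, and the exponent $C$ is chosen last.

### 5.1. The construction

Let $Q=k^2$, and split the set of *labels* $[Q]$ into $k$ groups of size $k$. Take an orthonormal basis $\psi_1,\dots,\psi_{Q-1}$ of the mean-zero functions on $[Q]$ with the uniform measure, such that $\psi_1,\dots,\psi_{k-1}$ are constant on each group. For a polynomial $f$ put
$$\theta_j=2\cos\frac{(2j-1)\pi}{2(Q-1)},\qquad\mathcal K_f(a,b)=\sum_{j=1}^{Q-1}f(\theta_j)\psi_j(a)\psi_j(b).$$
We write $\mathcal K_1$ and $\mathcal K_\theta$ for the kernels of $f(\theta)=1$ and $f(\theta)=\theta$. In particular $\mathcal K_1(a,b)=Q\mathbf 1_{a=b}-1$. For a uniform label $b$,
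$$\mathbb E_b\mathcal K_f(a,b)=0,\qquad\mathbb E_b\mathcal K_f(a,b)\mathcal K_h(b,a')=\mathcal K_{fh}(a,a'),\qquad|\mathcal K_f|\le Q\max_{[-2,2]}|f|.\tag{3}$$

Let $\sigma:[n]\to[Q]$ be uniform among the maps taking each value $n/Q$ times. Define
$$P_{uv}=\mathcal K_1(\sigma_u,\sigma_v)/n,\qquad T_{uv}=\mathcal K_\theta(\sigma_u,\sigma_v)/n.$$
Then $P$ is an orthogonal projection, and $\psi_j\circ\sigma$ is an eigenvector of $T$ with eigenvalue $\theta_j$.

Independently of $\sigma$, let $A^0$ be a symmetric matrix with independent Bernoulli$(p)$ entries on and above the diagonal. Let $\Xi$ have entries $\xi_{uv}=(A^0_{uv}-p)/\sqrt{p(1-p)}$. Set
$$Y=\Xi-\Xi P-P\Xi+\sqrt n\,T,\qquad p_{uv}=p+\Big(1-\frac1k\Big)\sqrt{p(1-p)}\,Y_{uv}.$$

Let $\mathcal E$ be the event that every row of $A^0$ has $(1\pm\frac1{20k})d/Q$ ones in every label class. By Chernoff's inequality, $\mathcal E$ fails with probability at most $e^{-k^3}$. On $\mathcal E$,
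$$\sqrt{p(1-p)}\,|Y_{uv}-\xi_{uv}|\le\frac{p}{5k}+\frac{2Qp}{\sqrt d}\le\frac pk,$$
so $0\le p_{uv}\le\min(1,A^0_{uv}+p)$.

On $\mathcal E$, let $G'$ contain each edge $uv$ independently with probability $p_{uv}$. Otherwise let $G'$ be a fresh copy of $G(n,p)$.

### 5.2. The planted graph has high modularity

Let $A'$ be the adjacency matrix of $G'$, and let $f,h\in[-1,1]^n$ be determined by $\sigma$. Then
$$f^TA'h=p\,(f^T\mathbf 1)(h^T\mathbf 1)+\Big(1-\frac1k\Big)\sqrt{d(1-p)}\;f^TTh+\mathrm{Er},\qquad\mathbb E[\mathrm{Er}^2\mathbf 1_{\mathcal E}]=O(nd).$$
Indeed, sampling the edges contributes variance $O(nd)$, and the missing diagonal contributes $O(d)$. The rest is at most $\sqrt p$ times the inner product of $\Xi$ with a matrix of Frobenius norm at most $3n$ that depends only on $\sigma$.

Let $\mathcal A$ be the partition of $[n]$ according to the $k$ groups of labels. We have $T\mathbf 1=0$ and
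$$\sum_{S\in\mathcal A}f_S^TTf_S=\frac nk\sum_{j<k}\theta_j=(2-o(1))n .$$
Apply the identity in Fact 8. The errors add up to $O(k\sqrt{nd})=o(n\sqrt d)$ in probability, and $2e(G')=(1+o(1))nd$ whp. Hence whp
$$\operatorname{mod}(G')\ge(2-o(1))\sqrt{(1-p)/d}.\tag{4}$$

### 5.3. The planted graph is almost $k$-wise independent

We regard a set $\Gamma$ of pairs from $[n]$ as a graph without isolated vertices. Let $\tau(\Gamma)$ be its number of tree components, and put $\operatorname{ex}(\Gamma)=e(\Gamma)-v(\Gamma)+\tau(\Gamma)\ge0$. Let $z(\Gamma)$ be its number of leaves plus its number of components that are cycles. Since $\sum_u(\deg u-2)=2(e(\Gamma)-v(\Gamma))$,
$$\sum_{u:\,\deg u\ne2}\deg u\le6\operatorname{ex}(\Gamma)+4\cdot\#\{\text{leaves of }\Gamma\}.\tag{5}$$

**Lemma 12.** *For $1\le e(\Gamma)\le k$, the number $a_\Gamma=\mathbb E\prod_{uv\in\Gamma}Y_{uv}$ satisfies*
$$|a_\Gamma|\le4\,k^{O(\operatorname{ex}(\Gamma))}\,n^{-(e(\Gamma)+\tau(\Gamma))/2}\,d^{-z(\Gamma)/32}.$$

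We first deduce the theorem. The lemma is proved in Section 6.

*Proof of Theorem 4.* The monomials $\xi^\Gamma=\prod_{uv\in\Gamma}\xi_{uv}$ in the normalised edge indicators form an orthonormal basis for $G(n,p)$. Let $\phi$ be the density of $G'$ with respect to $G(n,p)$. As $|Y_{uv}|\le n$ always, the coefficient of $\xi^\Gamma$ in $\phi$ is $(1-1/k)^{e(\Gamma)}a_\Gamma+O(n^ke^{-k^3})$. Since $k\ge\ln n$, the function $\phi^{\le k}-1$ differs uniformly by $o(1)$ from
$$F=\sum_{1\le e(\Gamma)\le k}(1-1/k)^{e(\Gamma)}a_\Gamma\,\xi^\Gamma .$$
By Lemma 10 and (4), it suffices to show that $\|F\|_J=o(1)$ for $J=4k^2$.

Expand $\mathbb EF^J$ over tuples $(\Gamma_1,\dots,\Gamma_J)$ with union $U$. Only tuples that cover every edge of $U$ at least twice contribute. For such a tuple put
$$X=\sum_ie(\Gamma_i)-2e(U),\qquad m=\operatorname{ex}(U)+X+\sum_iz(\Gamma_i).$$
We have $|\mathbb E\prod_i\xi^{\Gamma_i}|\le p^{-X/2}$. Also $\sum_i\tau(\Gamma_i)\ge2\tau(U)$, because every tree component of $U$ contains components of at least two of the $\Gamma_i$.

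Group the tuples into classes under relabelling of $[n]$. A class has at most $n^{v(U)}$ members, so by Lemma 12 it contributes at most
$$4^Jk^{O(\sum_i\operatorname{ex}(\Gamma_i))}\,n^{-\operatorname{ex}(U)}d^{-X/2}d^{-\sum_iz(\Gamma_i)/32}\le4^Jk^{O(\sum_i\operatorname{ex}(\Gamma_i))}d^{-m/32}.$$

Cut $U$ at its vertices of degree other than $2$, at all leaves of the $\Gamma_i$, and at one vertex of each cycle component of each $\Gamma_i$. By (5), this splits $U$ into $O(m)$ paths, possibly closed. Each $\Gamma_i$ is a union of these paths. A path used $j$ times contributes at least $j-2$ to $X$, so the total number of uses is $O(m)$.

It follows that $J=O(m)$ and $\sum_i\operatorname{ex}(\Gamma_i)=O(m)$. A class is determined by the ends and lengths of the paths and by the list of uses. Hence there are $k^{O(m)}$ classes with a given $m$. For an absolute constant $C_2$, and $d\ge k^{32(C_2+1)}$, we get
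$$\mathbb EF^J\le\sum_{m\ge J/C_2}\big(k^{C_2}d^{-1/32}\big)^m\le2k^{-J/C_2}.$$
Thus $\|F\|_J\le2k^{-1/C_2}=o(1)$. ∎

## 6. Bounds on $a_\Gamma$ – proof of Lemma 12

**Step 1: expansion.** Each edge $uv$ of $\Gamma$ selects one of the four terms of
$$Y_{uv}=\xi_{uv}-\sum_w\xi_{uw}P_{wv}-\sum_w\xi_{vw}P_{wu}+\sqrt n\,T_{uv}.$$
We call the edge *own*, *rooted at $u$*, *rooted at $v$* or *planted*, respectively. Every edge that is not own carries one kernel, $\mathcal K_1$ or $\mathcal K_\theta$.

Given $\sigma$, apply the moment–cumulant formula to the factors $\xi$. This gives a sum over partitions of the non-planted edges into *blocks* of size at least $2$. A block of size $j$ contributes the $j$-th cumulant $\kappa_j$ of $\xi_{uv}$ if all its edges carry the same variable, and $0$ otherwise. We have $\kappa_2=1$, and $|\mathbb E\xi_{uv}^j|\le p^{-(j-2)/2}$ implies $|\kappa_j|\le j^{2j}p^{-(j-2)/2}$. There are three kinds of blocks.

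- **(I)** The block contains an own edge $uv$. Its other edges are rooted at $u$ or $v$, and their indices $w$ are forced.
- **(II)** The block has no own edge, and its edges have a common root. Their common index $w$ runs over $[n]$. As $\sigma$ is balanced, this sum is $n$ times an average over a new uniform label.
- **(III)** The block has no own edge and has two roots $u,u'$. Its variable is $\xi_{uu'}$, and all indices are forced.

Apart from the kernels, a planted edge has weight $n^{-1/2}$. A block has weight $\pm\kappa_jn^{1-j}$ in cases (I) and (II), and $\pm\kappa_jn^{-j}$ in case (III).

The labels on the $v=v(\Gamma)$ vertices are sampled without replacement. By Möbius inversion, any function $h$ of these labels satisfies
$$\mathbb Eh=\frac{n^v}{n(n-1)\cdots(n-v+1)}\sum_\pi\mu_\pi\,n^{|\pi|-v}\,\mathbb E_\pi h .$$
Here $\pi$ runs over partitions of the vertex set, $\mu_\pi=\prod_{D\in\pi}(-1)^{|D|-1}(|D|-1)!$, and under $\mathbb E_\pi$ each part receives one independent uniform label. The prefactor is at most $2$.

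A *diagram* is a choice of terms, of blocks and of $\pi$. For a diagram put
$$x=\sum_{\text{blocks}}(\text{size}-2),\qquad y=\#\{\text{blocks of kind (III)}\}+v-|\pi|,\qquad m=x+y .$$
The diagram contributes the mean of a product of kernels in independent uniform labels, multiplied by a weight of absolute value at most
$$2\,k^{O(m)}\,n^{-e(\Gamma)/2}\,d^{-x/2}\,n^{-y}.\tag{6}$$
By (3), the mean is zero if some label occurs exactly once.

**Step 2: tree components.** We claim that diagrams with $y<\tau(\Gamma)$ vanish. Add $y$ auxiliary edges to $\Gamma$: the edge $uu'$ for each block of kind (III), and a spanning tree on each part of $\pi$. Each added edge lowers the number of tree components by at most one, so some component of the resulting multigraph is a tree.

In this component contract the own and auxiliary edges, and identify each new label with the root of its block. View each kernel as an edge joining its two labels. The contraction sends the kernel of each non-own edge onto that edge. So the kernels of this component are mapped bijectively onto the edges of a tree, and they must themselves form a forest. The forest is nonempty, because every own edge shares its block with a rooted edge. A leaf of the forest is a label that occurs exactly once. This proves the claim.

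**Step 3: tiles and defects.** A block of size $2$ of kind (I) or (II) consists of two edges $uu',uu''$ with a common vertex. Such a pair arises twice in kind (I), with sign $-$, and once in kind (II), with sign $+$. By (3), the three options add up to $-\mathcal K_1(\sigma_{u'},\sigma_{u''})/n$.

Call these pairs and the single planted edges *tiles*. The remaining blocks, their terms and $\pi$ form the *defect*. The defect determines $x$ and $y$, and its blocks contain at most $3m$ edges. There are $k^{O(m)}$ defects with a given $m$.

Fix a defect. Call a vertex *touched* if it lies on an edge of a defect block or in a non-singleton part of $\pi$. At most $8m$ vertices are touched. The label of an untouched leaf occurs exactly once, so we may assume that all leaves are touched.

Call a vertex *marked* if it is touched or has degree other than $2$. By (5), only $O(\operatorname{ex}(\Gamma)+m)$ edges meet marked vertices. Fix also the tiles that contain such edges. This can be done in $k^{O(\operatorname{ex}(\Gamma)+m)}$ ways.

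**Step 4: summing over the other tiles.** The edges still uncovered form $O(\operatorname{ex}(\Gamma)+m)$ paths, together with the untouched cycle components of $\Gamma$. The labels inside these paths and on these cycles occur nowhere else.

On a path with $\ell$ edges, sum over all tilings and average over the interior labels. By (3), the result is $\mathcal K_{U_\ell}$ evaluated at the two end labels, where
$$U_0=1,\qquad U_1=\theta,\qquad U_\ell=\theta U_{\ell-1}-U_{\ell-2}.$$
These are Chebyshev polynomials: $U_\ell(2\cos\omega)=\sin((\ell+1)\omega)/\sin\omega$. So the whole path contributes at most $Q(k+1)$ in absolute value.

On a cycle of length $\ell\le k$ the same sum equals
$$\sum_{j=1}^{Q-1}(U_\ell-U_{\ell-2})(\theta_j)=\sum_{j=1}^{Q-1}2\cos\frac{\ell(2j-1)\pi}{2(Q-1)}=0 .$$
Hence a defect contributes only if it touches every leaf and every cycle component. In that case $z(\Gamma)\le8m$.

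**Step 5: conclusion.** After Step 4 there remain $O(\operatorname{ex}(\Gamma)+m)$ kernels, each bounded by $k^{O(1)}$. Since $y\ge\tau(\Gamma)$ and $d\le n$, we have $d^{-x/2}n^{-y}\le n^{-\tau(\Gamma)/2}d^{-m/2}$. By (6), for an absolute constant $C_3$,
$$|a_\Gamma|\le2\,k^{C_3\operatorname{ex}(\Gamma)}\,n^{-(e(\Gamma)+\tau(\Gamma))/2}\sum_{m\ge z(\Gamma)/8}\big(k^{C_3}d^{-1/2}\big)^m .$$
For $d\ge k^{4C_3}$ the sum is at most $2d^{-z(\Gamma)/32}$. ∎

## Appendix A. Proof of Lemma 10

We may assume that $F\ne0$. Put $\delta=e\|F\|_J$ and $h=F\mathbf 1_{|F|>\delta}$. Then
$$\|h\|_1\le\delta^{1-J}\|F\|_J^J=\delta e^{-J}.$$
For $|W|\le k$, the component $h_W$ is a signed sum of at most $2^k$ conditional expectations of $h$. Each of them is bounded by $\gamma^{-k}\|h\|_1$. There are at most $(2m)^k$ such sets $W$, so
$$\|h^{\le k}\|_\infty\le(4m/\gamma)^k\,\delta e^{-J}\le\delta .$$

The function $\Psi=F-h+h^{\le k}$ therefore satisfies $|\Psi|\le2\delta$ and $\Psi^{\le k}=F$. Define
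$$\tilde\phi=\frac{\phi+2\delta-\Psi}{1+2\delta}.$$
Then $\tilde\phi\ge\phi/(1+2\delta)\ge0$ and $\tilde\phi^{\le k}=1$. So $\tilde\phi\nu$ is a probability measure with the same $k$-coordinate marginals as $\nu$. Its total variation distance from $\phi\nu$ is at most $2\delta\le6\|F\|_J$. ∎
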